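\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ut}{\underline{\theta}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf A Short Proof of the Shrinkage Theorem for the Selected Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}:
One of two gamma populations, with a common known shape parameter $\alpha$ and unknown scale parameters, is selected because it produced the larger observation, and its Shannon entropy is to be estimated under squared error loss. Masihuddin and Misra proved that a scale and permutation equivariant estimator is improved by raising it to the pooled estimator whenever it falls below it. We prove this theorem by a chain of three steps: an exchange of the two observations, the inequality between the geometric and harmonic means, and the independence of the sum and the ratio of two gamma variables. No conditional distribution is computed and nothing is optimized over the parameter space. The proof also works for any number of populations. For the companion theorem, in which the smaller of two observations is selected, we replace a nested calculus argument by Chebyshev's integral inequality and one differentiation. This replaces the threshold $\min\{1+1/(2\alpha),1+\sqrt3\}$ of that theorem by $1+1/(2\alpha)$, which is best possible.

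\vspace{2mm}
\noindent{\it AMS 2010 SUBJECT CLASSIFICATIONS:} 62F07 $\cdot$ 62F10 $\cdot$ 62C15 $\cdot$ 94A17

\section{Introduction}

The entropy of \citet{shannon1948} ranks populations by their uncertainty. When the data are used first to pick the most (or least) uncertain population and then to estimate its entropy, the quantity being estimated is itself random, and one has a problem of estimation after selection. For the scale parameter of a selected gamma population, admissibility questions under various losses were studied by \citet{vellaisamy1992}, \citet{misra2006} and \citet{nematollahi2009}. The selected entropy was treated by \citet{mm2022}, referred to below as MM, who obtained dominating estimators by the methods of \citet{stein1964} and \citet{brewster1974}. Our purpose is to give simpler proofs of their theorems. We know of no earlier proofs other than theirs. All comparisons and statement numbers refer to the arXiv version of MM, which is the version we have seen.

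Let $X_1$ and $X_2$ be independent, with $Y_i=X_i/\theta_i\sim Gamma(\alpha,1)$, where $\alpha>0$ is known and $\ut=(\theta_1,\theta_2)\in(0,\infty)^2$ is unknown. The entropy of the $i$th population is $\ln\theta_i$ plus a known constant, and the population with the larger (smaller) entropy is called worse (better). Write
\[
Z_1=\min\{X_1,X_2\},\quad Z_2=\max\{X_1,X_2\},\quad T=\frac{Z_1}{Z_2},\quad V=\frac{Z_2}{Z_1},\quad
\mu=\frac{\max\{\theta_1,\theta_2\}}{\min\{\theta_1,\theta_2\}}.
\]
Ties have probability zero and are ignored. Define the indices $S$ and $M$ by $X_S=Z_2$ and $X_M=Z_1$. The two targets are $H_S=\ln\theta_S$ and $H_M=\ln\theta_M$, and $R(\ut,\cdot)$ denotes mean squared error for the target under discussion.

An estimator is scale and permutation equivariant if it is symmetric in the observations and increases by $\ln a$ when they are all multiplied by $a>0$. Such estimators of $H_S$ and $H_M$ can be written as
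\[
\ln Z_2-\Phi(T)\qquad\text{and}\qquad \ln Z_1-\phi(V),
\]
with $\Phi$ and $\phi$ real Borel functions. Constant functions give the naive estimators $\delta_c=\ln Z_2-c$ and $d_c=\ln Z_1-c$. Another equivariant estimator is the pooled estimator
\begin{equation}\label{pool}
\delta_P=\ln(X_1+X_2)-\psi(2\alpha),
\end{equation}
where $\psi$ is the digamma function.

We use two textbook facts. First, the logarithm of a $Gamma(a,1)$ variable has mean $\psi(a)$ and finite variance. Second, $Y_1+Y_2$ is $Gamma(2\alpha,1)$ and is independent of $Y_2/Y_1$, whose density is proportional to $y^{\alpha-1}(1+y)^{-2\alpha}$. Thus
\begin{equation}\label{W}
W=\frac{X_1}{\theta_1}+\frac{X_2}{\theta_2}\quad\text{is independent of }\frac{X_2}{X_1},\qquad\text{and}\qquad \E\ln W=\psi(2\alpha).
\end{equation}

Section 2 treats the worse selected population. The main result is Theorem \ref{main}, whose proof needs only the facts just stated. Section 3 treats the better selected population, and Section 4 compares the proofs with those of MM. Each theorem carries the number of its counterpart in MM.

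\section{Entropy of the Worse Selected Population}

We begin with the comparison of naive estimators among themselves, which is needed for the applications but not for the main theorem. Put
\[
c_1=\psi(\alpha),\qquad c_2=\E\ln\max\{Y_1,Y_2\},\qquad c_3=\E\ln\min\{Y_1,Y_2\}.
\]

\begin{lemma}\label{bias}
Let $U=\ln Z_2-H_S$, $U_1=\ln Z_1-H_M$, $D=\ln(Y_1/Y_2)$ and $b(\mu)=\frac12\E\big[|D|\,I(|D|>\ln\mu)\big]$. Then $\E U=c_1+b(\mu)$ and $\E U_1=c_1-b(\mu)$. As $\ut$ varies, these two means range over $(c_1,c_2]$ and $[c_3,c_1)$, respectively.
\end{lemma}

\begin{proof}
Label the populations so that $\theta_1/\theta_2=\mu$. The sum $U+U_1=\ln Y_1+\ln Y_2$ has mean $2c_1$. The difference $U-U_1=D\sgn(D+\ln\mu)$ equals $|D|$ if $|D|>\ln\mu$ and equals $D$ if $|D|<\ln\mu$. As $D$ is symmetric about zero, the difference has mean $2b(\mu)$. Finally, $b$ is positive and continuous and decreases to zero, and at $\mu=1$ the two means are $c_2$ and $c_3$.
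\end{proof}

\begin{theorem}\label{naive}
Within the class of naive estimators of $H_S$, the estimator $\delta_c$ is admissible if and only if $c_1\le c\le c_2$. If $c'<c\le c_1$ or $c_2\le c<c'$, then $R(\ut,\delta_c)<R(\ut,\delta_{c'})$ for all $\ut$.
\end{theorem}

\begin{proof}
We have $R(\ut,\delta_c)=\operatorname{Var}U+(\E U-c)^2$, so the second assertion follows from Lemma \ref{bias}. If $c\in[c_1,c_2]$ and $c'\ne c$, some value of $\E U$ is closer to $c$ than to $c'$, so $\delta_{c'}$ does not dominate $\delta_c$.
\end{proof}

\subsection{Improving an equivariant estimator by shrinkage}

\begin{theorem}\label{main}
Let $\delta=\ln Z_2-\Phi(T)$ be an equivariant estimator of $H_S$, let $\Phi_*(t)=\psi(2\alpha)-\ln(1+t)$, and put
\[
\delta^+=\ln Z_2-\min\{\Phi(T),\Phi_*(T)\}=\max\{\delta,\delta_P\}.
\]
Then, for every $\ut$,
\begin{equation}\label{gain}
R(\ut,\delta)\ \ge\ R(\ut,\delta^+)+\E(\delta^+-\delta)^2 .
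\end{equation}
In particular, if $\Prob(\Phi(T)>\Phi_*(T))>0$ for some $\ut$, then the risk of $\delta^+$ never exceeds that of $\delta$, and is strictly smaller wherever it is finite.
\end{theorem}

\begin{proof}
We may assume that $R(\ut,\delta)<\infty$ and that $\theta_1\ge\theta_2$. The correction $g=\delta^+-\delta$ is a nonnegative function of $T$, and it is square integrable because $g\le|\delta-\delta_P|$. Since $\delta^+=\delta_P$ wherever $g>0$,
\begin{equation}\label{square}
(\delta-H_S)^2-(\delta^+-H_S)^2=g^2+2g\,(H_S-\delta_P).
\end{equation}
With $p_i=X_i/(X_1+X_2)$, the bound \eqref{gain} therefore follows from the chain
\begin{equation}\label{chain}
\E[gH_S]\ \ge\ \E\big[g\,(p_1\ln\theta_1+p_2\ln\theta_2)\big]\ \ge\ \E\Big[g\ln\frac{X_1+X_2}{W}\Big]\ =\ \E[g\,\delta_P].
\end{equation}

In the first step, the difference of the integrands is $g\min\{p_1,p_2\}\ln(\theta_1/\theta_2)\sgn(X_1-X_2)$. This is nonnegative at any point with $x_1>x_2$, and it takes the opposite value at $(x_2,x_1)$. The joint density $f$ gives the former point at least as much weight:
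\begin{equation}\label{swap}
\frac{f(x_1,x_2)}{f(x_2,x_1)}=\exp\Big\{(x_1-x_2)\Big(\frac1{\theta_2}-\frac1{\theta_1}\Big)\Big\}\ge1 .
\end{equation}
The second step holds pointwise, because the geometric mean $\theta_1^{p_1}\theta_2^{p_2}$ is at least the harmonic mean $(p_1/\theta_1+p_2/\theta_2)^{-1}=(X_1+X_2)/W$. The third step is $\E[g\ln W]=\psi(2\alpha)\E g$, which holds by \eqref{W}.

For the last assertion, $f$ is everywhere positive, so the hypothesis gives $\E g^2>0$ for every $\ut$.
\end{proof}

The finiteness proviso is tacit in MM and cannot be avoided, since both risks are infinite when that of $\delta^+$ is. It holds automatically for naive estimators. For these, $\delta^+$ is the shrinkage estimator
\[
\delta_c^+=\begin{cases}
\ln Z_2-c, & T<e^{\psi(2\alpha)-c}-1,\\
\ln(X_1+X_2)-\psi(2\alpha), & \text{otherwise}.
\end{cases}
\]

\begin{theorem}\label{appl}
Let $c_0=\psi(2\alpha)-\ln2$. For estimating $H_S$:
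\begin{itemize}
\item[(a)] $\delta_c$ is dominated by $\delta_{c_1}$ if $c<c_1$, by $\delta_c^+$ if $c>c_0$, and by $\delta_{c_2}^+$ if $c\ge c_2$;
\item[(b)] $\delta_{\ln\alpha}$ is dominated by $\delta^+_{\ln\alpha}$, and $\delta_{\ln(\alpha+1)}$ is dominated by $\delta^+_{\ln(\alpha+1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
If $c>c_0=\Phi_*(1)$, then $c>\Phi_*(T)$ for $T$ near $1$, and Theorem \ref{main} applies. Now $c_0=\E\ln\{(Y_1+Y_2)/2\}$. Hence $c_0<c_2$, because the average is below the maximum, and $c_0<\ln\alpha<\ln(\alpha+1)$, by Jensen's inequality. This proves (b) and shows that $\delta_{c_2}^+$ dominates $\delta_{c_2}$. Theorem \ref{naive} gives the rest of (a).
\end{proof}

\begin{rem}\label{kpop}
The bound \eqref{gain} holds for any number $k\ge2$ of populations. Let $S$ be the index of the largest observation, let $\delta$ be scale and permutation equivariant, and put $\delta_P=\ln\sum_iX_i-\psi(k\alpha)$, $\delta^+=\max\{\delta,\delta_P\}$ and $p_i=X_i/\sum_jX_j$. Then $g=\delta^+-\delta$ is symmetric and depends only on the ratios of the observations, so it is independent of $W=\sum_iX_i/\theta_i\sim Gamma(k\alpha,1)$. Thus \eqref{square} and the last two steps of \eqref{chain} are unchanged. For the first step, take $\theta_1\ge\dots\ge\theta_k$ and write
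\[
H_S-\sum_jp_j\ln\theta_j=\sum_{i<j}\big\{p_jI(S=i)-p_iI(S=j)\big\}\ln\frac{\theta_i}{\theta_j}.
\]
The $(i,j)$ term is nonnegative when $x_i>x_j$ and changes sign when $x_i$ and $x_j$ are exchanged. By \eqref{swap}, applied to these two coordinates, its product with $g$ has nonnegative mean.
\end{rem}

\section{Entropy of the Better Selected Population}

We return to two populations and now estimate $H_M$.

\begin{theorem}
Within the class of naive estimators of $H_M$, the estimator $d_c$ is admissible if and only if $c_3\le c\le c_1$. If $c'<c\le c_3$ or $c_1\le c<c'$, then $R(\ut,d_c)<R(\ut,d_{c'})$ for all $\ut$.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem \ref{naive} with $U_1$ in place of $U$.
\end{proof}

For $H_M$, the first inequality in \eqref{chain} is reversed, and shrinkage can be justified only for a limited range of $V$. Two short lemmas identify this range. For $v\ge1$ and $\mu\ge1$, put
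\[
A=\int_1^\mu\frac{dr}{1+vr},\qquad B=\int_1^\mu\frac{dr}{\mu+vr},\qquad w(r)=\Big(\frac{1+vr}{r+v}\Big)^{2\alpha}.
\]
The first lemma is equivalent to a formula of MM. We obtain it directly from \eqref{W}.

\begin{lemma}\label{cond}
The conditional mean of $H_M-\delta_P$ given $V=v$ is
\[
m(v)=\frac{v\,\{A-w(\mu)B\}}{1+w(\mu)}.
\]
\end{lemma}

\begin{proof}
Let $\rho\in\{\mu,1/\mu\}$ be the ratio of $\theta_M$ to the other scale parameter. Then $\theta_MW=Z_1+\rho Z_2$, so
\[
H_M-\delta_P=\ln\frac{1+\rho V}{1+V}+\{\psi(2\alpha)-\ln W\}.
\]
By \eqref{W}, the term in braces has conditional mean zero. At $V=v$, the first term is $vA$ if $\rho=\mu$ and $-vB$ if $\rho=1/\mu$. For $i\ne j$ and $r=\theta_i/\theta_j$, the density of $X_j/X_i$ is $Cr^\alpha v^{\alpha-1}(1+rv)^{-2\alpha}$, with $C$ depending only on $\alpha$. Given $V=v$, the two cases therefore have probabilities in the ratio
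\[
\mu^\alpha(1+\mu v)^{-2\alpha}:\mu^{-\alpha}(1+v/\mu)^{-2\alpha}\ =\ 1:w(\mu).\qedhere
\]
\end{proof}

\begin{lemma}\label{ineq}
If $1\le v\le1+1/(2\alpha)$, then $A\ge(1+A)B\ge w(\mu)B$, and hence $m(v)\ge0$.
\end{lemma}

\begin{proof}
Chebyshev's integral inequality \citep{hlp1952} states that $(\mu-1)\int_1^\mu h_1h_2\ge\int_1^\mu h_1\int_1^\mu h_2$ for decreasing functions $h_1,h_2$ on $[1,\mu]$. It gives the first inequality:
\begin{equation}\label{cheb}
A-B=(\mu-1)\int_1^\mu\frac{dr}{(1+vr)(\mu+vr)}\ \ge\ AB.
\end{equation}
For the second, let $r\ge1$ and $z=(r-1)/(r+v)\in[0,1)$. Since $0\le2\alpha(v-1)\le1$,
\[
w(r)=\{1+(v-1)z\}^{2\alpha}\le e^z\le\frac1{1-z}=\frac{r+v}{1+v},
\]
and therefore
\begin{equation}\label{deriv}
w'(r)=2\alpha(v-1)\cdot\frac{(1+v)w(r)}{r+v}\cdot\frac1{1+vr}\ \le\ \frac1{1+vr}.
\end{equation}
Integrating over $[1,\mu]$ and using $w(1)=1$, we get $w(\mu)\le1+A$.
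\end{proof}

\begin{theorem}\label{better}
Let $d=\ln Z_1-\phi(V)$ be an equivariant estimator of $H_M$, let $1<\lambda\le1+1/(2\alpha)$, and put
\begin{equation}\label{dplus}
d^+=\begin{cases}\max\{d,\delta_P\}, & V\le\lambda,\\ d, & V>\lambda.\end{cases}
\end{equation}
Then $R(\ut,d)\ge R(\ut,d^+)+\E(d^+-d)^2$ for every $\ut$. In particular, if
\[
\Prob\big(V\le\lambda,\ \phi(V)>\psi(2\alpha)-\ln(1+V)\big)>0
\]
for some $\ut$, then the risk of $d^+$ never exceeds that of $d$, and is strictly smaller wherever it is finite.
\end{theorem}

\begin{proof}
Assume $R(\ut,d)<\infty$. As before, $g=d^+-d$ is a nonnegative, square integrable function of $V$, and $d^+=\delta_P$ wherever $g>0$. Expanding the square as in \eqref{square} and conditioning on $V$ gives
\begin{equation}\label{diff}
R(\ut,d)-R(\ut,d^+)=\E g^2+2\E[g\,m(V)].
\end{equation}
Since $g=0$ for $V>\lambda$, the last term is nonnegative by Lemma \ref{ineq}. The stated probability condition makes $\E g^2$ positive for every $\ut$.
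\end{proof}

Theorem 3.2 of MM is the case $\lambda=\min\{1+1/(2\alpha),1+\sqrt3\}$. The range allowed here is strictly larger when $\alpha<1/(2\sqrt3)$.

\begin{corollary}
Let $1<\lambda\le1+1/(2\alpha)$. If $c>\psi(2\alpha)-\ln(1+\lambda)$, then $d_c$ is dominated by the estimator $d_c^+$ given by \eqref{dplus}. This includes $c=\ln\alpha$ and $c=\ln(\alpha+1)$, for which $d_c^+=\delta_P$ whenever $V\le\lambda$.
\end{corollary}

\begin{proof}
We have $c>\psi(2\alpha)-\ln(1+V)$ for $V$ just below $\lambda$. The two special values of $c$ exceed $c_0$, so for them this inequality holds for all $V\ge1$.
\end{proof}

\begin{rem}
Theorem \ref{better} is false for every $\lambda>1+1/(2\alpha)$. To see this, fix a compact interval $K\subset(1+1/(2\alpha),\lambda)$ of positive length and let $\varepsilon=\mu-1\downarrow0$. The equalities in \eqref{cheb} and \eqref{deriv} hold for all $v$. They give, uniformly for $v\in K$,
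\[
A-w(\mu)B=(A-B)-\{w(\mu)-1\}B=\frac{1-2\alpha(v-1)}{(1+v)^2}\,\varepsilon^2+O(\varepsilon^3).
\]
So there are $\mu>1$ and $\eta>0$ with $m\le-\eta$ on $K$. The equivariant estimator $d=\delta_P-\eta I(V\in K)$ has $d^+=\delta_P$. At this $\mu$, the identity \eqref{diff}, which holds for any $\lambda$, gives $R(\ut,d)-R(\ut,d^+)\le-\eta^2\Prob(V\in K)<0$.
\end{rem}

\section{Final Remarks}

The estimators and the domination theorems for two populations are due to MM. Truncation at a pooled estimator goes back to \citet{stein1964}, and comparison of risks on each orbit to \citet{brewster1974}. The exchange argument \eqref{swap} is the classical device for proving optimality of the natural selection rule \citep{bahadur1952,eaton1967}. What we add is the chain \eqref{chain} and the estimate in Lemma \ref{ineq}, together with their consequences.

To prove Theorem \ref{main}, MM derive the conditional density of $U$ given $T$ (their Lemma 2.3), integrate it to find the conditional mean, and maximize that mean over $\mu$ (their Lemma 2.4). All three computations disappear once the weighted mean $p_1\ln\theta_1+p_2\ln\theta_2$ is placed between the target and the pooled estimator. For Theorem \ref{better} we keep their conditional approach, but their inequality (Lemma 3.2(ii)), proved through three nested auxiliary functions and four differentiations, reduces to \eqref{cheb} and \eqref{deriv}.

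MM ask whether their results extend to $k$ populations. Remark \ref{kpop} answers this for their main theorem. We have not treated the better of $k>2$ populations, nor their questions about the global admissibility of $\delta_c$ for $c_1\le c\le c_0$ and the existence of an unbiased estimator.

\end{document}
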